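# A Short Proof of Positivity and Majorization for Isotonized Profile Likelihood Covariance Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two covariance matrix estimators of Banerjee, Monni and Wells are built from isotonic regressions of bias-corrected sample eigenvalues. A short proof of their main properties is given, using only the least squares definition of the regression. The sample eigenvalues are assumed distinct and positive, and the penalty parameter $\kappa$ is smaller than the number $n$ of degrees of freedom. The eigenvalue estimates are shown to be positive, to have a prescribed sum, and to decrease strictly with $\kappa$. For $0\le\kappa<n$ they are strictly majorized by the sample eigenvalues multiplied by $1-\kappa/n$. One identity and a discrete maximum principle yield this majorization for both estimators together.

*Keywords:* covariance matrix, eigenvalues, isotonic regression, majorization, maximum principle.

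## 1. Introduction

Let $S$ be the sample covariance matrix of $N=n+1$ independent normal vectors of dimension $p$, with positive definite covariance matrix $\Sigma$ and $N>p\ge2$. Write $S=H\operatorname{diag}(l)H^T$, where $H$ is orthogonal and, with probability one,

$$l_1>l_2>\dots>l_p>0. \tag{1}$$

The sample eigenvalues tend to be too dispersed, and orthogonally equivariant estimators correct them while retaining $H$. The corrected values may be negative or out of order, as happens for Stein's estimator before its final adjustment [7].

Banerjee, Monni and Wells [2] start from Anderson's approximate likelihood [1], whose first-order solution removes the leading bias found by Lawley [6]. They call the isotonic regression of this solution the IMMLE (isotonized maximum modified profile likelihood estimator). A version with a trace penalty of intensity $\kappa<n$ is called the IMPLE. Their main result, Propositions 1 and 3 of [2], states that both sets of eigenvalue estimates are positive, that the IMMLE is strictly majorized by $l$, and that for $\kappa>0$ the IMPLE is componentwise smaller than the IMMLE.

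The proof in [2], which is the only one we know of, uses four lemmas. Positivity comes from the min-max formula for isotonic regression and a separate tail estimate for each estimator. Majorization is established first at the ends of the isotonic blocks and then inside them. The comparison of the two estimators relies on the order-preservation theorem [9].

Here we observe that the trace penalty has the same antisymmetric form as Anderson's correction, so that one identity gives the partial sums for both estimators. Strict majorization then follows by looking at a single index, and positivity is read off from the last majorization inequality. The min-max formula, the blocks and the separate positivity argument are not needed, and no theorem on isotonic regression is assumed.

Several ingredients have precedents. The antisymmetric cancellation is that of Lemma 1 of [2], and a related cancellation occurs in Lemma 4 there. The optimality condition we use and the order-preserving property are classical [3, 9]. Once the partial sums are known, the non-strict form of the majorization could also be drawn from the least concave majorant representation [3], or from Su's result that isotonic regression preserves the partial-sum order [10, Lemma 6.5]. Our two comparison arguments are discrete versions of familiar ones for obstacle problems [5].

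The note is arranged as follows. Section 2 defines the estimators, Section 3 states their properties, and Section 4 recovers the risk comparison of [2] at $\Sigma=cI$. Section 5 concludes, and the proofs are in the appendices.

## 2. Anderson's solution and its penalized form

For real $\kappa$, put

$$\tilde\lambda_i^\kappa=l_i-\frac1n\sum_{j\ne i}\frac{l_il_j}{l_i-l_j}-\frac{\kappa}{n}\,\frac{\operatorname{tr}S}{\operatorname{tr}S^2}\,l_i^2,\qquad i=1,\dots,p. \tag{2}$$

These are the first-order solutions of the penalized likelihood equations of [2]. Anderson's solution is the case $\kappa=0$.

Call a vector *ordered* if its components are non-increasing. The isotonic regression of $y\in\mathbb R^p$ is the ordered vector $x$ that minimizes $\sum_i(y_i-x_i)^2$. It exists and is unique, since the ordered vectors form a closed convex set.

Let $\hat\lambda^\kappa$ be the isotonic regression of $\tilde\lambda^\kappa$, and let $\hat\Sigma^\kappa=H\operatorname{diag}(\hat\lambda^\kappa)H^T$. This is the IMPLE, and $\hat\Sigma^0$ is the IMMLE.

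## 3. The properties of the IMMLE and the IMPLE

**Proposition 1. (The properties of both estimators)** *Assume (1), and let $n>0$ and $\kappa<n$. Then*

*a)* $\hat\lambda_1^\kappa\ge\dots\ge\hat\lambda_p^\kappa>0$;

*b)* $\sum_{i=1}^p\hat\lambda_i^\kappa=(1-\kappa/n)\sum_{i=1}^pl_i$;

*c) if $\kappa\ge0$, then* $\sum_{i=1}^J\hat\lambda_i^\kappa<(1-\kappa/n)\sum_{i=1}^Jl_i$ *for* $J=1,\dots,p-1$;

*d) if $\kappa'<\kappa$, then* $\hat\lambda_i^\kappa<\hat\lambda_i^{\kappa'}$ *for* $i=1,\dots,p$.

The proof occupies Appendix A.

**Remark 1.** Parts a), b) and c) with $\kappa=0$ are Proposition 1 of [2]. Part a), together with part d) for $\kappa'=0$, is Proposition 3 of [2]. Part c) for $\kappa>0$ is not stated there.

**Remark 2.** The condition $\kappa<n$ is a standing assumption of [2], and it cannot be relaxed. The proof of b) is valid for every $\kappa$, so the trace is not positive when $\kappa\ge n$.

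**Remark 3.** For $0\le\kappa<n$, parts b) and c) give the explicit bounds

$$(1-\kappa/n)\,l_p<\hat\lambda_i^\kappa<(1-\kappa/n)\,l_1.$$

In this range $\hat\Sigma^\kappa$ therefore has a smaller condition number than $S$.

## 4. Risk comparison with $S$

Suppose $\Sigma=cI$ with $c>0$. The four losses in Proposition 4 of [2] are then of the form $\sum_if(\hat\lambda_i)$, with $f$ convex:

| Loss | $f(u)$ |
|---|---|
| $L1$ | $\lvert u-c\rvert/p$ |
| $L2$ | $(u-c)^2/p$ |
| $LQ$ (quadratic) | $(u/c-1)^2$ |
| $LS$ (Stein's) | $u/c-1-\log(u/c)$ |

As in [2], the risk comparison is a consequence of majorization.

**Proposition 2. (Dominance at a multiple of the identity)** *In the normal model of Section 1 with $\Sigma=cI$, the risk of $\hat\Sigma^0$ is at most that of $S$ under $L1$, and strictly smaller under $L2$, $LQ$ and $LS$.*

The proof is in Appendix B.

## 5. Conclusions

For $0\le\kappa<n$, Anderson's correction and the trace penalty act on $(1-\kappa/n)\,l$ in the same way: each transfers mass from larger eigenvalues to smaller ones. These transfers may destroy the order, but after isotonic regression every proper partial sum is still strictly below its starting value. This gives majorization and positivity at once, and monotonicity in $\kappa$ extends positivity to $\kappa<0$.

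## Appendix A

We prove Proposition 1 from two observations, numbered (3) and (4) below. Write $x=\hat\lambda^\kappa$, $y=\tilde\lambda^\kappa$ and $m=(1-\kappa/n)\,l$.

*The partial sums of $y$.* Since $\sum_{j\ne i}l_il_j(l_i-l_j)=l_i^2\operatorname{tr}S-l_i\operatorname{tr}S^2$, definition (2) reads

$$y_i=m_i-\sum_{j\ne i}w_{ij},\qquad w_{ij}=\frac{l_il_j}{n}\left(\frac1{l_i-l_j}+\kappa\,\frac{l_i-l_j}{\operatorname{tr}S^2}\right).$$

Because $w_{ji}=-w_{ij}$, summing over $i\le J$ leaves

$$\sum_{i\le J}(y_i-m_i)=-\sum_{i\le J<j}w_{ij}. \tag{3}$$

The right side is zero for $J=p$. It is negative for $0<J<p$ when $\kappa\ge0$, since then $w_{ij}>0$ for $i<j$.

*The optimality of $x$.* Say that $x$ can be *lowered* (or *raised*) on a set $E$ of indices if it stays ordered when a small $\varepsilon>0$ is subtracted from (or added to) its components in $E$. Such a move changes the sum of squares by $\pm2\varepsilon\sum_E(y_i-x_i)+\varepsilon^2|E|$, which cannot be negative. Hence

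$$\sum_Ex_i\le\sum_Ey_i\ \text{ if $x$ can be lowered on $E$},\qquad \sum_Ex_i\ge\sum_Ey_i\ \text{ if it can be raised}. \tag{4}$$

**Proof of Proposition 1.**

*Part b.* On $\{1,\dots,p\}$ the vector $x$ can be both lowered and raised. By (4) and (3), $\sum_ix_i=\sum_iy_i=\sum_im_i$.

*Part c.* Put $D_J=\sum_{i\le J}(x_i-m_i)$, so that $D_0=D_p=0$. Suppose that $D$ attains its maximum over $\{0,\dots,p\}$ at some $J$ with $0<J<p$. From $D_J\ge D_{J-1}$ and $D_J\ge D_{J+1}$ we get

$$x_J\ge m_J>m_{J+1}\ge x_{J+1}.$$

So $x$ can be lowered on $\{1,\dots,J\}$, and (4) and (3) give

$$D_J\le\sum_{i\le J}(y_i-m_i)<0=D_0,$$

a contradiction. The maximum is thus attained only at $0$ and $p$, that is, $D_J<0$ for $0<J<p$.

*Part d.* Write $x'=\hat\lambda^{\kappa'}$ and $y'=\tilde\lambda^{\kappa'}$. By (2), $y_i<y_i'$ for all $i$. Suppose that $E=\{i:x_i\ge x_i'\}$ is not empty.

If $i\in E$ and $i+1\notin E$, then $x_i\ge x_i'\ge x_{i+1}'>x_{i+1}$, so $x$ can be lowered on $E$. If $i\notin E$ and $i+1\in E$, then $x_i'>x_i\ge x_{i+1}\ge x_{i+1}'$, so $x'$ can be raised on $E$. Applying (4) to both regressions,

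$$\sum_Ex_i\le\sum_Ey_i<\sum_Ey_i'\le\sum_Ex_i',$$

which contradicts the definition of $E$.

*Part a.* The vector $x$ is ordered by definition. For $\kappa\ge0$, parts b and c give $x_p=m_p-D_{p-1}>m_p>0$. For $\kappa<0$, part d gives $x_p>\hat\lambda_p^0>0$. $\square$

## Appendix B

We include the usual summation-by-parts proof of the Hardy–Littlewood–Pólya inequality [4, 8], in the form needed for Section 4.

**Proof of Proposition 2.** Keep the notation of Appendix A with $\kappa=0$, so that $m=l$. Let $g_i$ be the right derivative of $f$ at $x_i>0$. By convexity $g_1\ge\dots\ge g_p$, and

$$\sum_{i=1}^p\bigl(f(l_i)-f(x_i)\bigr)\ \ge\ \sum_{i=1}^pg_i(l_i-x_i)\ =\ -\sum_{J=1}^{p-1}(g_J-g_{J+1})D_J\ \ge\ 0.$$

For $L2$, $LQ$ and $LS$ the function $f$ is strictly convex, and the first inequality is strict because $x_1<l_1$.

The four risks of $S$ are finite. Indeed, $S$ has moments of all orders, and $\det(nS/c)$ is distributed as a product of chi-squared variables with $n,\dots,n-p+1$ degrees of freedom, so $\log\det S$ is integrable. Taking expectations completes the proof. $\square$
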